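\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\fin}{\hfill\framebox[2mm]{}\medskip}
\begin{document}
\parindent 16pt
\title{\Large\bf Exposed Faces of Convex Sets and Lastingly Efficient
Points in Inductive Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{center}
\begin{minipage}{124mm}
{\bf Abstract}\ \ Let $E={\rm ind}\,E_n$ be a strict inductive limit of
Fr\'echet spaces, with a continuous norm, and let $A\subset E_1$ be
nonempty, closed and convex. Qiu proved that compact sets have lastingly
weakly efficient points for every non-conflicting sequence of solid
ordering cones. We determine the sets $A$ for which the word ``weakly''
can be deleted. For every weakly compact $A$ with an
infinite-dimensional exposed face, we construct an increasing sequence
of closed pointed solid cones for which $A$ has no lastingly efficient
point. Such points exist for all increasing sequences of this kind if
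and only if $A$ is weakly compact and all its exposed faces are
finite-dimensional. They exist for all non-conflicting sequences of
solid cones in which any $k$ cones have a pointed sum if and only if $A$
is weakly compact and all its exposed faces have dimension less than
$k$. Here $A$ itself counts as an exposed face if it lies in a closed
hyperplane of $E_1$.\\

{\bf MR(2020) Subject Classification} 46A13, 46A50, 46A55, 90C48
\end{minipage}
\end{center}
\vskip 1cm

\section*{\large\bf 1 \ \ Introduction}

Throughout, locally convex spaces are real and Hausdorff, and $X^*$ is
the topological dual of $X$. An ordering cone in $X$ is a convex cone
$S$ which is pointed, that is, $S\cap(-S)=\{0\}$. It is solid if
${\rm int}\,S\neq\emptyset$. For a nonempty set $A\subset X$, the set of
efficient points is
$$E(A,S)=\{a\in A:\ (A-a)\cap(-S)=\{0\}\}.$$
When $S$ is solid, $a\in A$ is weakly efficient if $A-a$ misses
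$-{\rm int}\,S$. A point is globally properly efficient if it belongs to
$E(A,W)$ for a convex cone $W$ with
$S\setminus\{0\}\subset{\rm int}\,W$; such a $W$ is a dilating cone of
$S$. For $f\in X^*\setminus\{0\}$ put
$$A_f=\{a\in A:\ f(a)=\inf f(A)\}.$$
The nonempty sets $A_f$ are the exposed faces of $A$ in $X$. We allow
$A_f=A$. The dimension of a set is that of its affine hull.

For one cone, the existence of efficient points is well understood. A
nonempty compact set has an efficient point if the cone is closed (see
Borwein [1]). It has one for an arbitrary ordering cone if the space is
finite-dimensional (Hartley [2]). Hartley's theorem fails in infinite
dimensions. Sterna-Karwat [3, 4] described the class of cones in a
Banach space for which all nonempty compact sets have efficient points,
and Ha [5] studied the analogous question for bounded complete sets. In
these results the cone is fixed and the set varies. In the present paper
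the feasible set is prescribed and the cones have to be constructed.

We work in the framework of Qiu [6]. Let
$(E,\xi)={\rm ind}(E_n,\xi_n)$ be the locally convex inductive limit of
an increasing sequence of locally convex spaces with continuous
inclusions, where $E_1\neq\{0\}$. The limit is strict if $\xi_{n+1}$
induces $\xi_n$ for all $n$. In that case $\xi$ induces $\xi_n$ as well
(see [7]), so every $f\in E_1^*$ extends to an element of $E^*$. Let
$S_n$ be an ordering cone in $E_n$ for each $n\in\mathbb N$. Closedness,
interiors and dilating cones of $S_n$ always refer to $(E_n,\xi_n)$. A
point of $A\subset E_1$ is lastingly efficient if it belongs to
$\bigcap_n E(A,S_n)$. Lastingly weakly efficient and lastingly globally
properly efficient points are defined in the same way. The sequence
$(S_n)$ is non-conflicting if
$$-S_j\not\subset{\rm cl}_{\xi_n}(S_1+\cdots+S_n)
\quad\mbox{whenever } 1\le j\le n.$$

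Qiu asked whether lastingly efficient points and lastingly weakly
efficient points exist. For a countably compact $A\subset E_1$ he
obtained lastingly weakly efficient points when the $S_n$ are solid and
non-conflicting [6, Theorem 2.1]. He obtained lastingly globally
properly efficient points when the $S_n$ admit a non-conflicting
sequence of dilating cones [6, Theorem 3.1]. This leaves the following
problem: for which feasible sets can the first theorem be improved from
weak efficiency to efficiency, if necessary by requiring more agreement
among the cones? We measure that agreement as follows.\medskip

{\bf Definition 1.1}\ \ For $k\in\mathbb N$, the sequence $(S_n)$ is
called $k$-pointed if every sum of at most $k$ of its members is
pointed. It is called $\infty$-pointed if it is $k$-pointed for all
$k\in\mathbb N$. It is called a closed chain if every $S_n$ is a closed
solid ordering cone and $S_1\subset S_2\subset\cdots$.\medskip

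Every sequence of ordering cones is $1$-pointed. In a closed chain each
order extends the preceding one and $S_1+\cdots+S_n=S_n$. Hence a closed
chain is both non-conflicting and $\infty$-pointed.

We solve the problem for nonempty closed convex sets $A\subset E_1$,
when $E$ is a strict inductive limit of Fr\'echet spaces and has a
continuous norm. For $k\in\mathbb N\cup\{\infty\}$, the set $A$ has a
lastingly efficient point for every non-conflicting $k$-pointed sequence
of solid ordering cones if and only if it is weakly compact and all its
exposed faces in $E_1$ have dimension less than $k$ (Theorem 4.1). The
main part is a construction: on every weakly compact convex set with an
infinite-dimensional exposed face, lasting efficiency fails even for a
closed chain (Theorem 3.1). The same method gives a converse of
Hartley's theorem for closed convex sets in Banach spaces, which uses
only increasing unions of closed cones (Corollary 4.1).

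Isolated counterexamples are easy to write down (see Example 3.1). The
difficulty is to treat an arbitrary infinite-dimensional face using only
countably many closed cones. One half of our argument adapts the proof
of James's weak compactness theorem [8] given by Pryce [9], with the
iteration arranged as in proofs of Simons's inequality [10]; see [11]
for later developments of these methods. That argument cannot work for
sets such as the unit ball of a Hilbert space (see Remark 2.1), and for
those we use basic sequences.

\section*{\large\bf 2 \ \ Overtaking sequences on infinite-dimensional
convex sets}

No cones appear in this section. The name of the following notion is
borrowed from the overtaking criterion of optimal growth theory.\medskip

{\bf Definition 2.1}\ \ A sequence $(g_n)$ of real functions on a set
$F$ is called an overtaking sequence for $F$ if for every $x\in F$ there
is $y\in F$ such that
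$$\liminf_{n\to\infty}\,\bigl(g_n(y)-g_n(x)\bigr)>0.$$

For a compact Hausdorff space $F$, let $C(F)$ carry the supremum norm.
We use Grothendieck's criterion [12]: a bounded set $H\subset C(F)$ is
relatively weakly compact if and only if
$\lim_n\lim_i z_n(x_i)=\lim_i\lim_n z_n(x_i)$ for all sequences
$(z_n)\subset H$ and $(x_i)\subset F$ for which all these limits
exist.\medskip

{\bf Lemma 2.1}\ \ {\sl Let $F$ be a compact Hausdorff space. Every
non-reflexive closed subspace $Z$ of $C(F)$ contains an overtaking
sequence for $F$.}\medskip

{\bf Proof}\ \ The unit ball of $Z$ is not relatively weakly compact in
$C(F)$. So there are $z_n$ in this ball and $x_i\in F$ whose two
iterated limits exist and differ. After changing the sign of all $z_n$
if necessary and discarding finitely many of them, we find $r>0$ with
$$\lim_i z_n(x_i)\ \ge\ r+\lim_i\lim_m z_m(x_i)
\quad\mbox{for all } n.\eqno(1)$$
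This property passes to subsequences of $(z_n)$.

First we select a subsequence, following Pryce. Let $C$ be the closed
convex hull of $(z_n)$; it is separable. For $z\in C$ and an infinite
set $M\subset\mathbb N$ put
$$\sigma_M(z)=\sup_F\Bigl(z-\liminf_{n\in M}z_n\Bigr),\qquad
\tau_M(z)=\sup_F\Bigl(z-\limsup_{n\in M}z_n\Bigr),$$
with lower and upper limits taken pointwise. Both functions are
$1$-Lipschitz in $z$. If $M'$ is infinite and $M'\setminus M$ is finite,
then
$$\tau_M\le\tau_{M'}\le\sigma_{M'}\le\sigma_M.$$
Given $z$, $M$ and $\varepsilon>0$, choose $x\in F$ with
$z(x)-\liminf_{n\in M}z_n(x)>\sigma_M(z)-\varepsilon$. Then choose an
infinite $M'\subset M$ along which $z_n(x)$ converges to this lower
limit. We get $\sigma_{M'}(z)-\tau_{M'}(z)<\varepsilon$. Do this
successively for all pairs $(z,\varepsilon)$ with $z$ in a countable
dense subset of $C$ and $\varepsilon$ a positive rational, and take a
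diagonal set $M$. Then $\sigma_M=\tau_M$ on $C$. Call this function $p$,
and relabel $(z_n)_{n\in M}$ as $(z_n)_{n\in\mathbb N}$. For every
$z\in C$ and every function $w$ on $F$ we now have
$$\sup_F(z-w)=p(z)\quad\mbox{whenever}\quad
\liminf_n z_n\le w\le\limsup_n z_n.\eqno(2)$$

Let $C_n$ be the closed convex hull of $\{z_j:j\ge n\}$. If $z$ is a
finite convex combination of the $z_j$, then (1) gives
$p(z)\ge\lim_i\bigl(z(x_i)-\lim_m z_m(x_i)\bigr)\ge r$. By continuity,
$$p\ge r\quad\mbox{on } C_1.\eqno(3)$$

Put $v_0=0$. Given $v_{n-1}$, choose $h_n\in C_n$ such that
$s_n=v_{n-1}+2^{1-n}h_n$ satisfies
$$p(s_n)\le\inf\{p(v_{n-1}+2^{1-n}h):\ h\in C_n\}+4^{-n}r,$$
and put $v_n=v_{n-1}+2^{-n}h_n$. All the arguments of $p$ here belong to
$C_1$. Let
$$u_n=\sum_{j\ge n}2^{n-1-j}h_j\ \in\ C_n.$$
Then $u_1=v_{n-1}+2^{1-n}u_n$ and $2u_n=h_n+u_{n+1}$. Therefore
$$p(s_n)\le p(u_1)+4^{-n}r,\qquad
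s_n-u_1=2^{1-n}(u_n-u_{n+1}).\eqno(4)$$
Since $u_n\in C_n$, formula (2) applies to both $w=\liminf_n u_n$ and
$w'=\limsup_n u_n$.

We claim that $u_1-w$ does not attain its supremum $p(u_1)$ on $F$.
Suppose that it does so at $x$. By (2) and (4),
$$s_n(x)-w(x)\le p(s_n)\le u_1(x)-w(x)+4^{-n}r,$$
and so $u_n(x)-u_{n+1}(x)\le 2^{-n-1}r$ for all $n$. Summing, we get
$u_1(x)-u_n(x)\le r/2$ for all $n$. Hence
$p(u_1)=u_1(x)-w(x)\le r/2$, contrary to (3). This proves the claim.

Put $g_n=u_1-u_n\in Z$. For every $x\in F$, the claim and (2) give
$$\limsup_n g_n(x)=u_1(x)-w(x)<p(u_1)=\sup_F(u_1-w')
=\sup_{y\in F}\liminf_n g_n(y).$$
Thus $(g_n)$ is an overtaking sequence for $F$.\fin

The next proof uses three standard facts (see [13, Sections 1.a and
1.b]). Every infinite-dimensional Banach space $Z$ contains a normalized
basic sequence $(e_j)$. If $\kappa$ is its basis constant, every
normalized block sequence $(u_j)$ of $(e_j)$ satisfies
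$$|\lambda_i|\le 2\kappa\,\Bigl\|\sum_j\lambda_ju_j\Bigr\|\eqno(5)$$
for all finite sums and all $i$. If $Z$ is reflexive, then $(e_j)$ is
shrinking: for every $\varphi\in Z^*$, the norm of the restriction of
$\varphi$ to $Z_n={\rm span}\{e_j:j\ge n\}$ tends to $0$.\medskip

{\bf Lemma 2.2}\ \ {\sl Let $F$ be a compact convex subset of a locally
convex space, with $0\in F$. Let $Z$ be an infinite-dimensional
reflexive subspace of $C(F)$ consisting of affine functions that vanish
at $0$. Then $Z$ contains an overtaking sequence for $F$.}\medskip

{\bf Proof}\ \ Put $q(z)=\max_F z$. The function $q$ is nonnegative and
sublinear on $Z$, and $\|z\|=\max\{q(z),q(-z)\}$. Take $(e_j)$, $\kappa$
and $Z_n$ as above. We first find $c>0$ and a normalized block sequence
$(u_j)$ such that
$$q(z)\ge c\|z\|\quad\mbox{for all finite sums }
z=\sum_j\lambda_ju_j\mbox{ with }\lambda_j\ge0.\eqno(6)$$
If $q$ has a positive infimum on the unit sphere of some $Z_n$, take
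$u_j=e_{n+j}$. Otherwise this infimum is $0$ for every $n$, so we can
choose successive normalized blocks $u_j$ with
$q(-u_j)\le 2^{-j}/(4\kappa)$. For $z$ as in (6), inequality (5) then
gives
$$q(-z)\le\sum_j\lambda_j\,q(-u_j)\le\tfrac12\|z\|.$$
Hence $q(z)=\|z\|$, and (6) holds with $c=1$.

Put $\varepsilon_j=2^{-j}c/(4\kappa)$ and fix $x\in F$. Since $(e_j)$ is
shrinking, there is $n$ such that $|z(x)|\le\frac c2\|z\|$ for all
$z\in Z_n$. Let $m\ge n$ and $z=\sum_{j=n}^m\lambda_ju_j$ with
$\lambda_j\ge0$. Then $z\in Z_n$, and (5) and (6) give
$$\sum_{j=n}^m\lambda_j\bigl(u_j(x)+\varepsilon_j\bigr)
\le\tfrac c2\|z\|+\tfrac c2\|z\|
\le\max_{y\in F}\sum_{j=n}^m\lambda_ju_j(y).\eqno(7)$$
The set
$$D=\{(u_n(y),\dots,u_m(y)):y\in F\}-\mathbb R_+^{m-n+1}$$
is closed and convex. A linear form that is bounded above on $D$ has
nonnegative coefficients. So by (7) no linear form strictly separates
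the point $(u_j(x)+\varepsilon_j)_{j=n}^m$ from $D$, and this point
belongs to $D$. In other words, the compact sets
$$F_m=\{y\in F:\ u_j(y)\ge u_j(x)+\varepsilon_j
\mbox{ for } n\le j\le m\}$$
are nonempty. They decrease with $m$, so they have a common point $y$.
The functions $g_j=u_j/\varepsilon_j$ do not depend on $x$, and
$g_j(y)-g_j(x)\ge1$ for all $j\ge n$.\fin

{\bf Theorem 2.1}\ \ {\sl Let $F$ be an infinite-dimensional weakly
compact convex subset of a locally convex space $X$. Then $X^*$ contains
an overtaking sequence for $F$.}\medskip

{\bf Proof}\ \ The assertion is invariant under translation, so assume
$0\in F$. Give $F$ the weak topology, and let $Z$ be the closure of
$\{g|_F:g\in X^*\}$ in $C(F)$. Its elements are affine and vanish at
$0$. It is infinite-dimensional, because ${\rm span}\,F$ is
infinite-dimensional and $X^*$ separates points. By Lemma 2.1 or
Lemma 2.2, $Z$ contains an overtaking sequence $(z_n)$. Any
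$g_n\in X^*$ with $\sup_F|g_n-z_n|\le1/n$ form an overtaking sequence as
well.\fin

{\bf Remark 2.1}\ \ If $Z$ is reflexive, no overtaking sequence in $Z$
is bounded. Indeed, a subsequence would converge pointwise on $F$ to
some $g\in Z$, and Definition 2.1 would fail at a maximum point of $g$.
The sequence built in Lemma 2.1 is bounded, so that construction cannot
replace Lemma 2.2.

\section*{\large\bf 3 \ \ Closed chains and non-existence of lastingly
efficient points}

In this section $(E,\xi)={\rm ind}(E_n,\xi_n)$ need not be strict, but
it has a continuous norm $\|\cdot\|$. Let $f\in E^*$ be a functional
that does not vanish identically on $E_1$. Choose $e\in E_1$ with
$f(e)=1$, and rescale the norm so that $\|e\|\le1$. Consider the
Bishop--Phelps cones
$$P_n=\Bigl\{x\in E_n:\ f(x)\ge\frac{\|x\|}{2n}\Bigr\}.\eqno(8)$$

{\bf Lemma 3.1}\ \ {\sl The sequence $(P_n)$ is a closed chain, $e$ is
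an interior point of every $P_n$, and $\bigcap_nE(A,P_n)=A_f$ for every
nonempty $A\subset E_1$.}\medskip

{\bf Proof}\ \ The function $f-\|\cdot\|/(2n)$ is continuous, concave,
positively homogeneous, and positive at $e$. It increases with $n$, and
$f>0$ on $P_n\setminus\{0\}$. This gives the first two assertions. For
distinct $x,y\in A$, the vector $x-y$ belongs to some $P_n$ exactly when
$f(x)>f(y)$. This gives the third.\fin

We now perturb these cones by an overtaking sequence. As in [6], a base
of a cone $S$ is a convex set that generates $S$ and does not have $0$
in its closure.\medskip

{\bf Theorem 3.1}\ \ {\sl Let $(E,\xi)={\rm ind}(E_n,\xi_n)$ have a
continuous norm $\|\cdot\|$, and let $A$ be weakly compact in $E_1$.
Suppose that $f\in E^*$ does not vanish identically on $E_1$ and that
$A_f$ is convex and infinite-dimensional. Then there is a closed chain
$(S_n)$, each of whose members has a $\|\cdot\|$-bounded base, such
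that:

{\rm (i)} $\bigcap_{n=1}^\infty E(A,S_n)=\emptyset$;

{\rm (ii)} every point of $A_f$ is a lastingly weakly efficient point of
$A$;

{\rm (iii)} for every $n$, some point of $A$ is globally properly
efficient for all of $S_1,\dots,S_n$.}\medskip

{\bf Proof}\ \ Take $e$ and $P_n$ as above. The set $A_f$ is weakly
compact in $E_1$, hence also in the normed space $X=(E,\|\cdot\|)$. By
Theorem 2.1 there is an overtaking sequence
$(g_m)\subset X^*\subset E^*$ for $A_f$. Put
$$t_m=\frac1{2m(1+\|g_m\|_{X^*})},\qquad
p_m(x)=f(x)-t_m\Bigl(g_m(x)+\frac{\|x\|}m\Bigr),$$
and define
$$S_n=\{x\in E_n:\ p_m(x)\ge0\mbox{ for all } m\ge n\}.$$
Each $p_m$ is continuous, concave and positively homogeneous. So $(S_n)$
is an increasing sequence of closed convex cones. By the choice of
$t_m$,
$$|p_m(x)-f(x)|\le\frac{\|x\|}{2m}\quad\mbox{for all } x\in E.\eqno(9)$$
Hence $P_n\subset S_n$, and $S_n$ is solid. The functional
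$\varphi_n=f-t_ng_n\in E^*$ satisfies
$$\varphi_n(x)\ge\frac{t_n}n\|x\|\quad\mbox{for } x\in S_n.\eqno(10)$$
Thus $S_n$ is pointed, and $\{x\in S_n:\varphi_n(x)=1\}$ is a
$\|\cdot\|$-bounded base. In particular $(S_n)$ is a closed chain.

(i) Since $P_n\subset S_n$, Lemma 3.1 shows that no point outside $A_f$
is lastingly efficient. Let $x\in A_f$, and choose $y\in A_f$ as in
Definition 2.1. Then $y\ne x$ and $f(x-y)=0$. Therefore
$$p_m(x-y)=t_m\Bigl(g_m(y)-g_m(x)-\frac{\|x-y\|}m\Bigr)>0$$
for all large $m$. So $x-y\in S_n$ for some $n$, and
$x\notin E(A,S_n)$.

(ii) Letting $m\to\infty$ in (9), we see that $f\ge0$ on $S_n$. Since
$f$ does not vanish identically on $E_n$, it is strictly positive on
${\rm int}_{\xi_n}S_n$. For $a\in A_f$ we have $f\ge0$ on $A-a$, so
$A-a$ misses $-{\rm int}_{\xi_n}S_n$.

(iii) Let $a$ minimize $\varphi_n$ on $A$. For $j\le n$, (10) shows that
$W_j=\{x\in E_j:\varphi_n(x)>0\}\cup\{0\}$ is a dilating cone of $S_j$.
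The choice of $a$ gives $a\in E(A,W_j)$.\fin

{\bf Remark 3.1}\ \ If $E$ is a strict inductive limit of Banach spaces,
we can extend equivalent norms from each step to the next. This gives a
continuous norm on $E$ that induces every $\xi_n$, and then the bases in
Theorem 3.1 are bounded in their steps. If moreover $A$ is compact in
$E_1$, all the hypotheses of [6, Theorem 2.1] hold. So that theorem does
not extend to efficient points even for increasing closed cones with
bounded bases. Globally properly efficient points are efficient, so the
non-conflict assumption in [6, Theorem 3.1] also cannot be moved from
the dilating cones to the cones $S_n$.\medskip

{\bf Example 3.1}\ \ Let $E_n=\ell_2\times\mathbb R^{n-1}$, let $f$ be
the first coordinate of $\ell_2$, and consider the compact convex set
$$A=\Bigl\{x\in\ell_2:\ x_j\ge0\mbox{ for all } j,\ \
\sum_j jx_j\le1\Bigr\}.$$
In the proof of Theorem 3.1 one can take
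$g_m(x)=\sum_{j\le m}(j-1)x_j$. Indeed, on $A_f=\{x\in A:x_1=0\}$ these
functionals converge pointwise to a function whose supremum is $1$ and
is not attained.

\section*{\large\bf 4 \ \ Existence of lastingly efficient points for
closed convex sets}

The positive direction rests on Hartley's theorem [2], whose short proof
we recall.\medskip

{\bf Lemma 4.1}\ \ {\sl Let $C$ be an ordering cone in a
finite-dimensional space $V$, and let $F$ be a nonempty compact subset
of a translate of $V$. Then $E(F,C)\ne\emptyset$.}\medskip

{\bf Proof}\ \ Translate $F$ into $V$ and use induction on $\dim V$. The
case $V=\{0\}$ is trivial. Otherwise $C\ne V$, so some nonzero linear
form $g$ on $V$ is nonnegative on $C$. Then
$E(F_g,C\cap\ker g)\subset E(F,C)$, and the first set is nonempty by the
induction hypothesis.\fin

We also need James's theorem [8, 9]: a nonempty closed convex subset of
a complete locally convex space is weakly compact if every continuous
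linear functional attains its infimum on it.\medskip

{\bf Theorem 4.1}\ \ {\sl Let $(E,\xi)={\rm ind}(E_n,\xi_n)$ be a strict
inductive limit of Fr\'echet spaces, and suppose that $E$ has a
continuous norm. Let $A\subset E_1$ be nonempty, closed and convex, and
let $k\in\mathbb N\cup\{\infty\}$. The following are equivalent:

{\rm (i)} $A$ has a lastingly efficient point for every non-conflicting
$k$-pointed sequence of solid ordering cones;

{\rm (ii)} $A$ has a lastingly efficient point for every non-conflicting
$k$-pointed sequence of closed solid ordering cones;

{\rm (iii)} $A$ is weakly compact and $\dim A_f<k$ for every
$f\in E_1^*\setminus\{0\}$.

\noindent For $k=\infty$ they are also equivalent to:

{\rm (iv)} $A$ has a lastingly efficient point for every closed
chain.}\medskip

{\bf Proof}\ \ For every $k$, (i) implies (ii) and (ii) implies (iv).

We show next that (iv) implies (iii) with $k=\infty$. Let
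$f\in E_1^*\setminus\{0\}$, and extend it to an element of $E^*$. By (iv)
and Lemma 3.1, $A_f\ne\emptyset$. As $f$ is arbitrary, James's theorem
shows that $A$ is weakly compact. By (iv) and Theorem 3.1, every $A_f$
is finite-dimensional.

Now let $k$ be finite and assume (ii). By the preceding paragraph, (iii)
can fail only if some $F=A_f$ has finite dimension $d\ge k$. Suppose so.
Extend $f$ to $E$, take $e$ and $P_n$ as in (8), and put
$V={\rm span}(F-F)\subset E_1\cap\ker f$. Choose a dense sequence
$(v_n)$ in $V$ any $d$ terms of which are linearly independent. This is
possible because each new term has to avoid only finitely many proper
subspaces. Put
$$S_n=\mathbb R_+v_n+P_n.$$
This convex cone has $e$ as an interior point. To see that it is closed,
let $x_i=\lambda_iv_n+y_i\to x$ in $E_n$, with $\lambda_i\ge0$ and
$y_i\in P_n$. Then $\|y_i\|\le2nf(y_i)=2nf(x_i)$, so $(\|y_i\|)$ is
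bounded, and hence so is $(\lambda_i)$. If $\lambda$ is a cluster point
of $(\lambda_i)$, then $x-\lambda v_n\in P_n$, so $x\in S_n$.

We have $f\ge0$ on every $S_n$, and $S_n\cap\ker f=\mathbb R_+v_n$. If
$x$ and $-x$ both lie in a sum of at most $k$ of these cones, then
$f(x)=0$. So both lie in a cone generated by linearly independent
vectors $v_n$, and $x=0$. Thus $(S_n)$ is $k$-pointed. It is
non-conflicting, because $f\ge0$ on ${\rm cl}_{\xi_n}(S_1+\cdots+S_n)$,
whereas $-e\in-S_j$ and $f(-e)<0$. By Lemma 3.1, no point outside $F$ is
lastingly efficient. For $x\in F$, the convex set $x-F$ has nonempty
interior in $V$, so it contains some $v_n$. Then $x\notin E(A,S_n)$.
This contradicts (ii). So (ii) implies (iii) for every $k$.

Finally, assume (iii) and let $(S_n)$ be as in (i). Let $K$ be the
convex cone generated by $\bigcup_n(S_n\cap E_1)$. It has nonempty
interior in $E_1$. Take $e\in{\rm int}_{\xi_1}S_1$. If $-e\in K$, then
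some cone $S_1+\cdots+S_n$ contains $S_1-e$, which is a $0$-neighborhood
in $E_1$. That cone then contains $E_1\supset-S_1$, contrary to
non-conflict. Hence $-e\notin K$, and the separation theorem gives
$f\in E_1^*\setminus\{0\}$ with $f\ge0$ on $K$.

By (iii), $F=A_f$ is nonempty and compact, of finite dimension $d<k$.
Put $V={\rm span}(F-F)$, and let $C$ be the convex cone generated by
$\bigcup_n(S_n\cap V)$. Suppose that $C$ is not pointed. Then $0$ is a
convex combination of nonzero vectors from $\bigcup_n(S_n\cap V)$. By
Carath\'eodory's theorem, at most $d+1\le k$ of them are needed. So some
sum of at most $d+1$ of the $S_n$ is not pointed, which is a
contradiction. Thus $C$ is pointed, and Lemma 4.1 provides
$a\in E(F,C)$. If $y\in A$ and $a-y\in S_n$, then $a-y\in K$, so
$f(y)\le f(a)$ and $y\in F$. It follows that $a-y\in C$, and so $y=a$.
Hence $a$ is lastingly efficient, and (i) holds.\fin

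The case $k=1$ is exactly the hypothesis on the cones in
[6, Theorem 2.1]. The following examples distinguish the values of
$k$.\medskip

{\bf Example 4.1}\ \ Let $E$ be a strict inductive limit of Banach
spaces.

(a) The closed unit ball of $E_1$ satisfies the conditions of
Theorem 4.1 with $k=1$ if and only if $E_1$ is reflexive and strictly
convex. It satisfies them with $k=\infty$ if and only if $E_1$ is
reflexive and its unit sphere contains no infinite-dimensional convex
set.

(b) Let $E_1=\ell_2$, with unit vector basis $(e_j)$, and let
$A=\{x:\sum_jj|x_j|\le1\}$. For $f\neq0$, the null sequence
$(|f(e_j)|/j)$ attains its maximum on a finite set $J$, and $A_f$ is a
simplex of dimension $|J|-1$. Every nonempty finite set $J$ occurs. So
this compact set satisfies the conditions with $k=\infty$, but with no
finite $k$.

(c) If $E_1$ is not separable, every compact convex subset lies in a
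closed hyperplane. A nonempty set of this kind therefore satisfies (iv)
if and only if it is finite-dimensional.\medskip

If solidity is dropped, the dimension of the whole set takes the place
of the dimensions of its faces. This gives the announced converse of
Hartley's theorem.\medskip

{\bf Corollary 4.1}\ \ {\sl For a nonempty closed convex subset $A$ of a
Banach space $X$, the following are equivalent:

{\rm (i)} $A$ is compact and finite-dimensional;

{\rm (ii)} $E(A,S)\ne\emptyset$ for every ordering cone $S$;

{\rm (iii)} $E(A,S)\ne\emptyset$ whenever $S$ is the union of an
increasing sequence of closed ordering cones.}\medskip

{\bf Proof}\ \ Lemma 4.1, applied to $S\cap{\rm span}(A-A)$, shows that
(i) implies (ii). Clearly (ii) implies (iii). Suppose that (i) fails. If
$A$ is not weakly compact, James's theorem gives $g\in X^*$ that does
not attain its supremum on $A$, and the constant sequence $g_m=g$ is an
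overtaking sequence for $A$. Otherwise $A$ is weakly compact and
infinite-dimensional, and Theorem 2.1 gives an overtaking sequence
$(g_m)\subset X^*$. In either case the sets
$$K_n=\{x\in X:\ -g_m(x)\ge\|x\|/m\mbox{ for all } m\ge n\}$$
form an increasing sequence of closed ordering cones. If $x\in A$ and
$y\in A$ is as in Definition 2.1, then $0\ne x-y\in K_n$ for large $n$.
So $E(A,\bigcup_nK_n)=\emptyset$, and (iii) fails.\fin

{\bf Remark 4.1}\ \ The proof of Theorem 2.1 uses convexity only in
Lemma 2.2. We do not know whether that theorem holds for every
infinite-dimensional weakly compact set, and the characterization for
non-convex feasible sets is not settled here.

\vskip 18pt
\noindent{\bf References}
\begin{description}
\item{[1]} J. M. Borwein, On the existence of Pareto efficient points,
Math. Oper. Res. {\bf 8} (1983) 64-73.
\item{[2]} R. Hartley, On cone-efficiency, cone-convexity and
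cone-compactness, SIAM J. Appl. Math. {\bf 34} (1978) 211-222.
\item{[3]} A. Sterna-Karwat, On existence of cone-maximal points in real
topological linear spaces, Israel J. Math. {\bf 54} (1986) 33-41.
\item{[4]} A. Sterna-Karwat, A note on convex cones in topological
vector spaces, Bull. Austral. Math. Soc. {\bf 35} (1987) 97-109.
\item{[5]} T. X. D. Ha, A note on a class of cones ensuring the
existence of efficient points in bounded complete sets, Optimization
{\bf 31} (1994) 141-152.
\item{[6]} J. H. Qiu, Non-conflicting ordering cones and vector
optimization in inductive limits, arXiv:1312.2663 (2013).
\item{[7]} J. Horv\'ath, Topological Vector Spaces and Distributions,
Vol. 1, Addison-Wesley, Reading, 1966.
\item{[8]} R. C. James, Weakly compact sets, Trans. Amer. Math. Soc.
{\bf 113} (1964) 129-140.
\item{[9]} J. D. Pryce, Weak compactness in locally convex spaces, Proc.
Amer. Math. Soc. {\bf 17} (1966) 148-155.
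\item{[10]} S. Simons, A convergence theorem with boundary, Pacific J.
Math. {\bf 40} (1972) 703-708.
\item{[11]} B. Cascales, J. Orihuela, A. P\'erez, One-side James'
compactness theorem, arXiv:1508.00496 (2015).
\item{[12]} A. Grothendieck, Crit\`eres de compacit\'e dans les espaces
fonctionnels g\'en\'eraux, Amer. J. Math. {\bf 74} (1952) 168-186.
\item{[13]} J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces I,
Springer, Berlin, 1977.
\end{description}
\end{document}
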